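# A Data-Rate Theorem for Remote Estimation Over Use-Dependent Packet-Drop Channels with Lossy Acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear plant, driven by nondegenerate Gaussian noise, whose state is reported to a remote estimator in real-valued packets. Packets are dropped with a positive probability set by a strongly connected finite state machine (FSM), which is driven by the decisions to transmit. The estimator can tell a drop from silence, and the acknowledgment of each delivered packet is lost with probability $\varepsilon$. For every dimension and every $\varepsilon$, we determine the critical plant gain over all encoders, transmission policies and estimators. Below it the mean squared error can be kept bounded, and above it the optimal cost grows exponentially. We also find the smallest growth exponent of the error. For scalar plants with perfect acknowledgments, the critical gain is a Perron root, and at every other gain a one-sided threshold policy is optimal up to a factor independent of the horizon. For scalar plants and $\varepsilon<1$, symmetric policies have a strictly smaller critical gain. Applications to energy harvesting and memoryless channels are given.

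## 1. Introduction

Ward and Martins (2016) introduced use-dependent packet-drop channels to describe links, such as battery-powered radios, whose quality depends on past transmissions. In their model the estimator learns that a transmission was attempted even when the packet is lost. They observed that this can make asymmetric policies optimal for a white process. For a plant with memory, they optimized over symmetric policies only.

This leaves open which plants can be tracked over such a channel at all. A decision to transmit has three effects: it creates a chance of delivery, it moves the channel state, and it is itself a symbol that the estimator receives without error. These effects compete, since a schedule that maximizes the chance of delivery may be predictable and so carry no information. We determine the tradeoff, including when acknowledgments are unreliable and the encoder does not know what the estimator knows.

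### 1.1 Outline of the main results

All results assume Gaussian noise with nonsingular covariance, positive drop probabilities, and a deterministic, strongly connected FSM that offers a choice in at least one state.

A stationary way of using the channel has an entropy rate $h$. It also has exponents $g$ and $f$: a run of $n$ steps has no delivery with probability about $e^{-2gn}$, and no acknowledgment with probability about $e^{-2fn}$. Let $\ell_i$ be the logarithms of the moduli of the plant's eigenvalues. The first result shows that, apart from the critical gain itself, bounded error is possible exactly when some way of using the channel satisfies

$$\sum_{i:\ \ell_i>g}\ \ell_i\,\frac{\ell_i-g}{\ell_i-g+f}\ \le\ h. \tag{1}$$

A mode with $\ell_i>g$ therefore costs $\ell_i-g$ with perfect acknowledgments, and the full $\ell_i$ with none.

The second result concerns the setting of Ward and Martins, namely a scalar plant with gain $a$ and perfect acknowledgments. Bounded error is possible if and only if $|a|$ is less than the Perron root $\rho$ of an explicit matrix. For $|a|\neq\rho$, a one-sided threshold policy solves their finite-horizon problem up to a constant factor. For a memoryless channel with drop probability $p$, the condition is $|a|<1+p^{-1/2}$, in place of the classical $|a|<p^{-1/2}$.

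The third result shows that, whenever $\varepsilon<1$, there is an interval of scalar gains on which the optimal error is bounded while every symmetric policy has exponentially growing error.

Section 2 states the problem, Section 3 proves the results, and Section 4 gives applications. The Appendix contains two auxiliary lemmata.

### 1.2 Related Literature

In Xu and Hespanha (2005), stability over a memoryless channel is governed by the drop probability and the largest eigenvalue. The closest work on use-dependent channels is Lin et al. (2018), where exact stabilizability conditions are found for policies that depend only on the channel state. Their channel may have random transitions. In contrast, ours is deterministic, but the policy is unrestricted. Wang et al. (2021) and Bose and Tallapragada (2021) study scheduling and event triggering over related channels.

In Chakravorty and Mahajan (2018), symmetric policies are shown to be optimal in a model where attempts are not observed. The value of a distinguishable failure symbol in a one-stage problem was identified by Vasconcelos and Martins (2013). Soleymani et al. (2025) assert that symmetric policies remain globally optimal when drops are distinguishable. We return to that assertion in Remark 2.

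Data-rate theorems for digital channels appear in Nair and Evans (2004) and Minero et al. (2009), from which we borrow the use of entropy power. Information carried by the timing of transmissions is studied in Pearson et al. (2017) and Khojasteh et al. (2018). Assigning a separate bit stream to each unstable mode is an idea of Sahai and Mitter (2006).

In Sahai (2007), codes for erasure channels with unreliable feedback match the perfect-feedback bound at high rates. In Khina et al. (2017a), an unacknowledged packet is treated as side information that may be absent. Our converse applies that view to all possible times of the last delivery at once, and it is tight for every $\varepsilon$. Our acknowledgment model is also used by Planchon et al. (2026). We are not aware of an earlier condition of the form (1).

## 2. Problem Formulation

### 2.1 Notation

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $R^n=(R_1,\dots,R_n)$. The letter $C$ denotes a positive constant that does not depend on time and may change from line to line. The spectral radius of a matrix $M$ is $\rho(M)$.

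### 2.2 Problem Formulation

The plant is
$$X_{n+1}=AX_n+W_n,\qquad X_0=x_0\in\mathbb R^d,$$
where $x_0$ is known and the $W_n$ are independent $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The eigenvalues of $A$, with multiplicity, are $\lambda_1,\dots,\lambda_d$. We set $\ell_i=\log|\lambda_i|$ and order them so that $\ell_1\ge\dots\ge\ell_d$.

**Definition 1 (Channel).** The channel has a finite state set $\mathbb Q$ and a known initial state $q_1$. Each state allows a nonempty subset of the decisions $R_n=0$ (silence) and $R_n=1$ (attempt), and $Q_{n+1}=\mathcal M(Q_n,R_n)$.

An attempt in state $q$ is dropped with probability $p_q\in(0,1]$. The output $V_n$ is the packet $Z_n\in\mathbb R^d$ if it is delivered, and an erasure symbol otherwise. After a delivery, an acknowledgment reaches the encoder ($K_n=1$) with probability $1-\varepsilon$. In all other cases $K_n=0$. These coin flips are independent of each other and of the plant noise.

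Each allowed pair $y=(q,r)$ is an *edge* from $q$ to $\mathcal M(q,r)$. **Throughout, this graph is strongly connected and some state allows both decisions.**

A *scheme* consists of measurable maps
$$(R_n,Z_n)=\mathcal E_n(X^n,K^{n-1},\Omega),\qquad \hat X_n=\mathcal D_n(V^n,R^n,\Omega),$$
where $\Omega$ is an independent shared random seed. The error is $E_n=X_n-\hat X_n$.

**Problem 1.** Let $J_N^*$ be the infimum of $\sum_{n=1}^N\mathbb E|E_n|^2$ over all schemes. Determine when $J_N^*=O(N)$, and how fast the error must grow otherwise.

The setting of Ward and Martins corresponds to $d=1$ and $\varepsilon=0$.

## 3. Structural results

### 3.1 Definitions

On an edge $y=(q,r)$, the probabilities of no delivery and of no acknowledgment are
$$p(y)=p_q^{\,r},\qquad \tilde p(y)=p(y)+\varepsilon(1-p(y)).$$
For a probability vector $\mu$ on the edges, let $\mu(q)$ be the mass of the edges leaving $q$, and put
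$$h(\mu)=\sum_{y=(q,r)}\mu(y)\log\frac{\mu(q)}{\mu(y)},$$
$$g(\mu)=\frac12\sum_y\mu(y)\log\frac1{p(y)},\qquad f(\mu)=\frac12\sum_y\mu(y)\log\frac1{\tilde p(y)}.$$
These functions are continuous, and $0\le f\le g$.

**Definition 2.** The vector $\mu$ is a *flow* if at each state the entering and leaving masses agree. The *type* of a walk is its empirical distribution of edges.

Flows form a compact convex set, which contains every limit of types of walks of growing length. Strong connectivity gives flows of full support, and these have $h>0$.

**Definition 3.** For $\beta\ge0$, let
$$D_\beta(A,\mu)=\sum_{i:\ \ell_i>g(\mu)+\beta}\ell_i\,\frac{\ell_i-g(\mu)-\beta}{\ell_i-g(\mu)+f(\mu)}. \tag{2}$$
The pair $(A,\beta)$ is *feasible* if $D_\beta(A,\mu)\le h(\mu)$ for some flow $\mu$.

For $c>0$, the quantity $D_\beta(cA,\mu)$ is nondecreasing in $c$ and nonincreasing in $\beta$, strictly so where it is positive. It is continuous where $\beta>0$, since the denominators then exceed $\beta$. It is lower semicontinuous everywhere, since each term is positive and continuous on an open set and zero elsewhere. Hence the feasible values of $\beta$ form a closed half-line $[\beta^*(A),\infty)$.

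### 3.2 The critical gain and the growth exponent

**Theorem 1.** *Let $\varepsilon\in[0,1]$ and $\beta\ge0$.*

*(a) If $(A,\beta)$ is not feasible, there are $\beta'>\beta$ and $\delta>0$ such that, for all large $N$, every scheme has $\mathbb E|E_n|^2>e^{2\beta' n}$ for some $n\in[\delta N,N]$.*

*(b) If $(cA,\beta)$ is feasible for some $c>1$, there is a deterministic scheme for the plant $A$ with $\mathbb E|E_n|^2\le Ce^{2\beta n}$ for all $n$.*

**Remark 1.** Condition (1) has the following informal reading. Suppose $n$ steps have passed without an acknowledgment. The case in which the last delivery occurred at step $t$ has probability about $e^{-2(ft+g(n-t))}$, and leaves an error of about $e^{\ell(n-t)}$ in a mode with exponent $\ell$. This is too large when $t<\theta n$, where $\theta=(\ell-g)/(\ell-g+f)$. The encoder does not know $t$, so it must describe all the noise in the first $\theta n$ steps. That takes $\ell\theta n$ nats.

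We begin with two lemmata for part (a).

Fix a scheme and run its encoder with $K_n\equiv0$. This *unacknowledged run* produces edges $Y_n$ and packets $Z_n$ that are functions of $\Omega$ and $W_0,\dots,W_{n-1}$. Let $\nu_n$ be the type of $Y^n$, and set
$$G_n=n\,g(\nu_n),\qquad \Gamma_n=n\,(g(\nu_n)-f(\nu_n)),\qquad\Gamma_0=0.$$
Take independent uniform variables $U_j$ on $[0,1]$, and mark step $j$ as delivered if $U_j>p(Y_j)/\tilde p(Y_j)$. For $0\le t\le n$, let $\hat X_{n,t}$ be the output of $\mathcal D_n$ when it receives the first $n$ decisions of the run, the packets of the marked steps $j\le t$, and erasures elsewhere.

**Lemma 1.** *For $0\le t\le n$,*
$$\mathbb E|E_n|^2\ \ge\ \mathbb E\big[e^{-2(G_n-\Gamma_t)}\,|X_n-\hat X_{n,t}|^2\big].$$

*Proof.* Condition on the noise and on $\Omega$. Until an acknowledgment arrives, the true encoder follows the run. Step $j$ then has no delivery with probability $p(Y_j)$, and an unacknowledged delivery with probability $\tilde p(Y_j)-p(Y_j)$.

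Consider a pattern of unacknowledged deliveries in steps $1,\dots,t$, followed by no delivery up to $n$. Its true probability equals the probability of the same marks in steps $1,\dots,t$, multiplied by
$$\prod_{j\le t}\tilde p(Y_j)\prod_{t<j\le n}p(Y_j)=e^{-2(G_n-\Gamma_t)}.$$
Sum over these patterns and discard all other outcomes. ∎

Now fix $\beta>0$ and an integer $m\ge1$. For $n\ge m$, let $t_j=\lfloor jn/m\rfloor$. For a walk $y^n$ from $q_1$, with $G$ and $\Gamma$ computed along it, define
$$I_j=\{i:\ \ell_i>0,\ \ \ell_i(n-t_{j+1})>\beta n+G_n-\Gamma_{t_j}\},$$
$$S(y^n)=\sum_{j=0}^{m-1}(t_{j+1}-t_j)\sum_{i\in I_j}\ell_i .$$

**Lemma 2.** *If $\mathbb E|E_n|^2\le e^{2\beta n}$, then*
$$S(Y^n)\le n\,h(\nu_n)+\sqrt n \tag{3}$$
*with probability at least $1-Cn^{-3}$, where $C$ does not depend on the scheme.*

*Proof.* Let $\mathcal G$ be the event that, for all $0\le t<n$,
$$|W_t|\le n\quad\text{and}\quad |X_n-\hat X_{n,t}|\le n^2e^{\beta n+G_n-\Gamma_t}.$$
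Lemma 1, Markov's inequality and a union bound give $\mathbb P(\mathcal G^c)\le Cn^{-3}$.

Let $\mathcal F_t$ be generated by $\Omega$, all the $U_j$, and $W_0,\dots,W_{t-1}$. Fix a walk $y^n$. On $\{Y^n=y^n\}$, the estimate $\hat X_{n,t}$ equals an $\mathcal F_t$-measurable vector $z_t$, obtained by giving $\mathcal D_n$ the fixed decisions of $y^n$.

Fix $j$ with $I=I_j$ nonempty, and write $t=t_j$ and $t'=t_{j+1}$. Membership in $I$ depends only on $\ell_i$, so these eigenvalues have a real spectral subspace. A superscript $I$ denotes the component in that subspace, and $A_I$ is the restriction of $A$. Then
$$X^I_{t'}=A_I^{-(n-t')}X_n^I-\sum_{k=t'}^{n-1}A_I^{-(k+1-t')}W_k^I,$$
and $\|A_I^{-k}\|\le C(1+k)^d\exp(-k\min_{i\in I}\ell_i)$. By the definition of $I$, on $\mathcal G\cap\{Y^n=y^n\}$ we have
$$\big|X_{t'}^I-A_I^{-(n-t')}z_t^I\big|\le Cn^{d+2}. \tag{4}$$

The event (4) belongs to $\mathcal F_{t'}$. Given $\mathcal F_t$, the vector $X^I_{t'}$ contains the independent Gaussian summand $A_I^{t'-t-1}W_t^I$, so its density is at most $C|\det A_I|^{-(t'-t)}$. The conditional probability of (4) is therefore at most
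$$Cn^{d(d+2)}\exp\Big(-(t'-t)\sum_{i\in I}\ell_i\Big).$$
Conditioning successively over $j$ gives
$$\mathbb P(\mathcal G,\ Y^n=y^n)\le Cn^{md(d+2)}e^{-S(y^n)}.$$
Sum this over the walks that violate (3). By Lemma 5(a) in the Appendix, the sum is at most a fixed polynomial in $n$ times $e^{-\sqrt n}$. ∎

*Proof of Theorem 1(a).* Since $\beta<\beta^*(A)$, we may choose $\beta'\in(\beta,\beta^*(A))$. For brevity, write $\beta$ for $\beta'$. Now $\beta>0$, so continuity and compactness give $\eta>0$ such that
$$D_\beta(A,\nu)\ge h(\nu)+2\eta \tag{5}$$
for the type $\nu$ of every sufficiently long walk.

Let $B=\max_y\frac12\log(1/p(y))$, let $m$ be an integer chosen below, and put $\delta=(2m)^{-Bm}$. Suppose that a scheme has $\mathbb E|E_n|^2\le e^{2\beta n}$ for all $n\in[\delta N,N]$. For large $N$, Lemma 2 and a union bound give one walk of length $N$ that satisfies (3) for all these $n$.

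We select a suitable prefix of this walk. Start with $n=N$. While some integer $t\in[n/(2m),n]$ has $\Gamma_t/t<\Gamma_n/n-1/m$, replace $n$ by $t$. Since $0\le\Gamma_t/t\le B$, there are at most $Bm$ replacements, and we stop at some $n\ge\delta N$. Write $g,f,h$ for the values at $\nu_n$. As $t_1\ge n/(2m)$,
$$\Gamma_{t_j}\ge(g-f)t_j-n/m\qquad(0\le j<m). \tag{6}$$

Take $i$ with $\ell_i>g+\beta$, and let $\theta_i=(\ell_i-g-\beta)/(\ell_i-g+f)\le1$. By (6) and $t_{j+1}\le t_j+2n/m$, we have $i\in I_j$ whenever
$$(\ell_i-g+f)\,t_j<(\ell_i-g-\beta)\,n-(2\ell_i+1)\,n/m.$$
Since $\ell_i-g+f>\beta$, this holds whenever $j/m<\theta_i-(2\ell_i+1)/(\beta m)$. The corresponding intervals $[t_j,t_{j+1}]$ have total length at least $n(\theta_i-C/m)$. Hence
$$S(y^n)\ge n\big(D_\beta(A,\nu_n)-C_0/m\big),$$
where $C_0$ depends only on $A$ and $\beta$. Choose $m>C_0/\eta$. Then (3) and (5) give $\eta\le n^{-1/2}$, which is false for large $N$. ∎

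We turn to part (b). The first step is to select parameters with some slack.

**Lemma 3.** *Under the hypothesis of (b), there are a flow of full support, with values $h,g,f$, and numbers $\kappa\in(0,1)$ and $\delta>0$ with the following properties. All $\bar\ell_i=\ell_i+\delta$ are nonzero. To each positive $\bar\ell_i$ corresponds a number $\theta_i\in[0,1]$, depending only on $\bar\ell_i$, such that $\sum_{\bar\ell_i>0}\theta_i\bar\ell_i<h$ and*
$$\bar\ell_i\min\{x,(1-\theta_i)x'\}\le\kappa^2\big(gx+f(x'-x)\big)+\beta x'\qquad(0\le x\le x'). \tag{7}$$

*Proof.* Let $\mu$ witness the feasibility of $(cA,\beta)$. Choose $\delta\in(0,\log c)$ so that no $\bar\ell_i$ equals $0$ or $g(\mu)+\beta$. Let $\bar D(g,f)$ be the sum (2) formed with the $\bar\ell_i$. It is continuous near $(g(\mu),f(\mu))$. Either it vanishes near that point, or strict monotonicity makes it smaller than $h(\mu)$ there.

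In both cases, mixing $\mu$ slightly with a flow of full support gives a flow of full support with $\bar D(g,f)<h$. Choose $\kappa$ so close to $1$ that $g_0=\kappa^2g$ and $f_0=\kappa^2f$ satisfy $\bar D(g_0,f_0)<h$.

If $\bar\ell_i\le g_0+\beta$, put $\theta_i=0$, and (7) is immediate. Otherwise put $\theta_i=(\bar\ell_i-g_0-\beta)/(\bar\ell_i-g_0+f_0)$. The left side of (7) is then at most
$$(g_0-f_0)x+(\bar\ell_i-g_0+f_0)(1-\theta_i)x'=(g_0-f_0)x+(f_0+\beta)x'.\qquad∎$$

**The scheme.** Change coordinates so that $A$ is block diagonal, with one block for each eigenvalue modulus. Blocks with $\bar\ell<0$ are stable, and we estimate them by zero. Choose $\eta>0$ with
$$\sum_{\bar\ell_i>0}(\theta_i+\eta)\bar\ell_i<h-\eta. \tag{8}$$

By Lemma 5(b), there are arbitrarily large $T$ with a set $\mathbb W$ of at least $e^{T(h-\eta)}$ closed walks at $q_1$ of length $T$, whose types $\nu$ satisfy $g(\nu)\ge\kappa g$ and $f(\nu)\ge\kappa f$. *Frame* $k\ge0$ consists of steps $kT+1,\dots,(k+1)T$. In each frame the encoder follows a walk in $\mathbb W$, chosen at the start of the frame, and every packet carries $X_{kT}$. The estimator sees the walk, so the choice of walk is an error-free message. Frame $0$ uses a fixed walk.

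We describe the message for one block. Let its dimension be $d'$ and its parameters $\bar\ell>0$ and $\theta$, and keep the symbols $A,X,W$ for its components. Choose $\zeta\in(0,\bar\ell)$ with $\|A^j\|\le Ce^{j(\bar\ell-\zeta)}$ for all $j$. Let $F$ be the $T$-th power of $A$. With coordinatewise rounding, define
$$\xi_k=\lfloor X_{kT}\rfloor,\qquad \Delta_k=\xi_{k+1}-\lfloor F\xi_k\rfloor .$$
Thus $\xi_k$ and $\Delta_k$ determine $\xi_{k+1}$. The plant equation gives
$$|\Delta_k|\le C_1e^{T(\bar\ell-\zeta)}(1+\omega_k),\qquad \omega_k=\max_{kT\le j<(k+1)T}|W_j|,$$
with $C_1$ independent of $T$.

We encode $\Delta_k$ as in Golomb (1966). Let $s=\lceil T\bar\ell/\log2\rceil$. For each coordinate $x$, write its sign, the $s$ low bits of $|x|$, and $\lfloor|x|/2^s\rfloor$ in unary. This prefix-free word has length at most $b+O_k$, where
$$b=d'(s+2),\qquad O_k=d'\lfloor C_1e^{-\zeta T}(1+\omega_k)\rfloor .$$
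The $O_k$ are independent and identically distributed. For large $T$ and integers $z\ge1$, the Gaussian tail gives $\mathbb P(O_k\ge d'z)\le CT\exp(-z^2e^{2\zeta T}/C)$, with $C$ independent of $T$. Therefore
$$\mathbb E\,e^{4T\bar\ell O_k}\to1\quad\text{as }T\to\infty. \tag{9}$$

Each block has a first-in, first-out buffer, initially empty. At the start of frame $k\ge1$, the encoder does the following.

1. If an acknowledgment arrived during frame $k-1$, it empties every buffer. A one-bit flag records whether this happened.
2. It appends the word for $\Delta_{k-1}$ to the buffer of each block.
3. It removes $b'=\lceil(\theta+\eta)b\rceil$ bits from each buffer, padding with zeros if necessary.

The message consists of the flag and the removed bits. By (8), it can be encoded as an element of $\mathbb W$ when $T$ is large. From the flags, the estimator knows how many words have been appended since the buffers were last emptied. It can therefore parse the bits and discard the padding.

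Fix $k\ge1$. Let $k_a$ and $k_d$ be the last frames before $k$ that contain an acknowledgment and a delivery, respectively, with value $0$ if there is none. Their ages $N_a=k-k_a$ and $N_d=k-k_d$ satisfy $1\le N_d\le N_a\le k$. Put
$$H_k=\max_{0\le j\le k}\sum_{i=j}^{k-1}(O_i-\eta)\ \ge0.$$

**Lemma 4.** *At the end of frame $k$, the estimator knows $\xi_v$ for some $v\le k$ with*
$$k-v\le\min\{N_d,(1-\theta)N_a\}+1+H_k.$$

*Proof.* The buffer was empty just before $\Delta_{k_a}$ was appended, and nothing has been discarded since. Let $u\in[k_a,k]$ be maximal such that $\Delta_{k_a},\dots,\Delta_{u-1}$ have been fully received. The estimator knows $\xi_{k_d}$, from a packet or from $x_0$. Since $k_d\ge k_a$, it can compute $\xi_v$ for $v=\max\{k_d,u\}$. It remains to bound $k-u$ when $u<k$.

Let $j\in[k_a,u]$ be the last index for which the buffer was empty just before $\Delta_j$ was appended. Each of the frames $j+1,\dots,k$ then carried $b'$ bits from the words for $\Delta_j,\dots,\Delta_u$. Hence
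$$b'(k-j)\le b(u-j+1)+\sum_{i=j}^{u}O_i .$$
Dividing by $b\ge1$ and rearranging,
$$k-u\le(1-\theta)(k-j)+1+\sum_{i=j}^{k-1}(O_i-\eta)\le(1-\theta)N_a+1+H_k.\qquad∎$$

*Proof of Theorem 1(b).* By (9), we may fix $T$ so large that the messages fit and $e^{-4T\bar\ell\eta}\,\mathbb Ee^{4T\bar\ell O_0}<1$ for every block. Bounding the maximum in $H_k$ by a geometric sum gives $\sup_k\mathbb Ee^{4T\bar\ell H_k}<\infty$.

In frames $0$ and $1$ use the estimate zero. For $n$ in frame $k+1$, with $k\ge1$, use $\hat X_n=A^{n-vT}\xi_v$, with $v$ as in the proof of Lemma 4. For this block,
$$|E_n|\le Ce^{\bar\ell(n-vT)}\,\Xi_n,\qquad \Xi_n=1+\sum_{j<n}e^{-\zeta(n-1-j)}|W_j|,$$
and $\sup_n\mathbb E\,\Xi_n^4<\infty$. Lemma 4, inequality (7) and $TN_a\le n$ yield
$$|E_n|^2\le Ce^{2\beta n}\,\Psi\,e^{2T\bar\ell H_k}\,\Xi_n^2,\qquad \Psi=e^{2T\kappa^2(gN_d+f(N_a-N_d))}. \tag{10}$$

Condition on the whole noise sequence. Whatever happened earlier, a frame has no delivery with probability at most $e^{-2T\kappa g}$, and no acknowledgment with probability at most $e^{-2T\kappa f}$. The event $\{N_d=i,\ N_a=j\}$ requires $j-i$ frames without acknowledgment, followed by $i-1$ frames without delivery. Its conditional probability is thus at most
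$$e^{-2T\kappa(g(i-1)+f(j-i))}.$$

Since $\kappa^2<\kappa$, the conditional expectation of $\Psi$ is bounded by a constant. Indeed, if $f>0$ we sum a double geometric series. If $f=0<g$, we use only that $N_d=i$ has probability at most $e^{-2T\kappa g(i-1)}$. If $g=0$, then $\Psi=1$.

The remaining random factors in (10) depend only on the noise, and their product has bounded expectation by the Cauchy–Schwarz inequality. Summing over the blocks completes the proof. ∎

**Corollary 1.** *(a) Suppose $\rho(A)>0$, and let $c^*=\sup\{c>0:(cA,0)\text{ is feasible}\}$. Then $0<c^*<\infty$. The plant $cA$ can be estimated with bounded mean squared error if $0<c<c^*$, while $J_N^*$ grows exponentially if $c>c^*$.*

*(b) The infimum over schemes of $\limsup_n\frac1{2n}\log\max\{1,\mathbb E|E_n|^2\}$ equals $\beta^*(A)$.*

*Proof.* The sum $D_0(cA,\mu)$ vanishes for small $c$, and it is at least $\ell_1+\log c-g(\mu)$. So $0<c^*<\infty$, and (a) follows from Theorem 1.

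The lower bound in (b) is Theorem 1(a). For the upper bound, let $\mu$ witness $\beta^*$ and take $\beta>\beta^*$. Either $\ell_1<g(\mu)+\beta$, or $D_\beta(A,\mu)<D_{\beta^*}(A,\mu)\le h(\mu)$. In both cases $(cA,\beta)$ is feasible for $c$ near $1$, and Theorem 1(b) applies. ∎

To state special cases, let $M_s$ be the matrix whose $(q,q')$ entry is the sum of $p(y)^{-s/2}$ over the edges from $q$ to $q'$. Let $d_+$ be the number of positive $\ell_i$, and let $\Lambda$ be the piecewise linear function with $\Lambda(k)=\ell_1+\dots+\ell_k$ for $k=0,\dots,d_+$.

**Corollary 2.** *(a) For $\varepsilon=0$, the pair $(A,0)$ is feasible if and only if $\Lambda(s)\le\log\rho(M_s)$ for all real $s\in[0,d_+]$.*

*(b) For $\varepsilon=1$, it is feasible if and only if some flow has $\sum_{\ell_i>g(\mu)}\ell_i\le h(\mu)$.*

*(c) For a scalar plant $A=a$, the critical value $a^*(\varepsilon)$ of $|a|$ is given by*
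$$\log a^*(\varepsilon)=\max_{\text{flows}}\ \frac{g+h+\sqrt{(g-h)^2+4hf}}2. \tag{11}$$

*Proof.* For $\varepsilon=0$ we have $f=g$, so $D_0=\sum_i(\ell_i-g)^+=\max_s(\Lambda(s)-sg)$. The function $h(\mu)+sg(\mu)-\Lambda(s)$ is concave in $\mu$ and convex in $s$. Part (a) follows from the minimax theorem and the variational principle $\max_{\text{flows}}(h+sg)=\log\rho(M_s)$ (Walters, 1982).

For (b), note that $f=0$. For (c), a flow satisfies (1) exactly when $\log|a|$ is at most the larger root $\ell$ of $(\ell-g)(\ell-h)=hf$. ∎

### 3.3 One-sided thresholds attain the limit for scalar plants with perfect acknowledgments

Let $A=a$, $\Sigma=\sigma^2$ and $\varepsilon=0$. Write $\rho=\rho(M_1)$, and let $v$ be a positive vector with $M_1v=\rho v$. For an edge $y$ from $q$ to $q'$, define
$$w(y)=\frac{p(y)}{v(q')^2},\qquad \alpha(y)=\frac{w(y)^{-1/2}}{\rho\,v(q)}.$$
The numbers $\alpha(y)$ sum to one over the edges leaving each state.

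**Definition 4.** The *cube-root threshold scheme* sends $Z_n=X_n$ and estimates by the conditional mean. Let $\varphi_n$ be the density of $X_n$ given $(V^{n-1},R^{n-1})$, which both sides know. When both decisions are allowed, the scheme attempts a transmission if and only if $X_n>\tau_n$, where
$$\int_{\tau_n}^\infty\varphi_n^{1/3}=\alpha(Q_n,1)\int_{-\infty}^\infty\varphi_n^{1/3}.$$

The cube root is the companding rule of Panter and Dite (1951). The use of log-concave posteriors below follows Khina et al. (2017b).

**Theorem 2.** *Let $d=1$ and $\varepsilon=0$. Every scheme satisfies*
$$\mathbb EE_n^2\ \ge\ \Big(\frac{\min v}{\max v}\Big)^2\frac{\sigma^2}{\rho^2}\sum_{j=0}^{n-1}\Big(\frac a\rho\Big)^{2j}. \tag{12}$$
*If $|a|\ne\rho$, the cube-root threshold scheme meets this bound up to a factor independent of $n$, so its cost is at most $CJ_N^*$ for all $N$. In particular, $J_N^*=O(N)$ if and only if $|a|<\rho$.*

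*Proof.* For the lower bound, reveal $X^n$ to the estimator whenever a packet is delivered at time $n$. Let $P_n$ be the entropy power of its conditional law of $X_n$ after step $n$. That is, $P_n=e^{2\mathsf h}/(2\pi e)$ for a law with differential entropy $\mathsf h$, and $P_n=0$ for a point mass. Let $P_n^-$ be the same quantity before step $n$. Entropy power is at most variance, and the entropy power inequality gives $P_n^-\ge a^2P_{n-1}+\sigma^2$.

Condition on the estimator's information before step $n$. Let $q=Q_n$, let $\pi_y$ be the probability of edge $y$, and let $P_y$ be the entropy power of $X_n$ given that edge. Once the edge is known, the absence of a delivery says nothing more about $X_n$. The mutual information between $X_n$ and the edge is at most the entropy of $\pi$, so
$$\sum_y\pi_y\log P_y\ge\log P_n^-+2\sum_y\pi_y\log\pi_y .$$
Applying Jensen's inequality twice, the conditional mean of $P_n/v(Q_{n+1})^2$ is
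$$\sum_y\pi_yw(y)P_y\ \ge\ P_n^-\exp\sum_y\pi_y\log\big(w(y)\pi_y^2\big)\ \ge\ P_n^-\Big(\sum_yw(y)^{-1/2}\Big)^{-2}=\frac{P_n^-}{\rho^2v(q)^2}.$$
Thus $u_n=\mathbb E[P_n/v(Q_{n+1})^2]$ satisfies $u_0=0$ and $u_n\ge\rho^{-2}\big(a^2u_{n-1}+\sigma^2/(\max v)^2\big)$. This proves (12).

For the upper bound, put $\Phi(\varphi)=(\int\varphi^{1/3})^3$, with $\Phi=0$ for a point mass. Under the threshold scheme every posterior is a point mass or is log-concave, because scaling, Gaussian convolution and restriction to a half-line preserve log-concavity. Let $\Phi_n$ be the value of $\Phi$ at the posterior after step $n$.

If edge $y$ has probability $\pi_y$ and no packet is delivered, the choice of $\tau_n$ gives $\pi_y\Phi_n=\alpha(y)^3\Phi(\varphi_n)$. The conditional mean of $\Phi_n/v(Q_{n+1})^2$ is therefore
$$\Phi(\varphi_n)\sum_yw(y)\alpha(y)^3=\frac{\Phi(\varphi_n)}{\rho^2v(q)^2}.$$
Let $\bar u_n=\mathbb E[\Phi_n/v(Q_{n+1})^2]$ and $\gamma=(a/\rho)^2$. Lemma 6 in the Appendix and Jensen's inequality give $\mathbb EE_n^2\le C\bar u_n$ and
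$$\bar u_n\le\gamma\bar u_{n-1}+C\big(\bar u_{n-1}^{11/12}+1\big).$$
If $\gamma<1$, the sequence is bounded. If $\gamma>1$, then $z_n=\max\{1,\bar u_n\gamma^{-n}\}$ satisfies $z_n\le z_{n-1}(1+C\gamma^{-n/12})$, so $\bar u_n\le C\gamma^n$. Both bounds match (12). ∎

### 3.4 The limit within the class of symmetric policies

Call a scheme *symmetric* if its decisions are unchanged when the whole noise sequence is negated, with the acknowledgments and the seed held fixed. This includes the symmetric policies of Ward and Martins, and all policies that ignore the plant state.

Let $g_{\max}$ and $h_{\max}$ be the maxima of $g$ and $h$ over flows. Every flow is a mixture of simple cycles, so $g_{\max}$ is attained on a simple cycle.

**Theorem 3.** *(a) For any $d$ and $\varepsilon$, every symmetric scheme satisfies*
$$\mathbb E|E_n|^2\ge C^{-1}e^{2n(\ell_1-g_{\max})}.$$
*So does every scheme whose estimator uses only $V^n$ and $\Omega$. If $\ell_1<g_{\max}$, an eventually periodic schedule gives bounded error.*

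*(b) For scalar plants, $\log a^*(1)=\max\{g_{\max},h_{\max}\}$, and $\log a^*(\varepsilon)>g_{\max}$ for every $\varepsilon<1$. If $g_{\max}>0$, then $a^*(\varepsilon)$ is strictly decreasing in $\varepsilon$.*

*Proof.* (a) A walk splits into simple cycles and a path of bounded length, so $G_n\le ng_{\max}+C$. For both kinds of scheme, $\hat X_{n,0}$ is an even function of the noise, whereas $X_n-A^nx_0$ is odd. Hence
$$\mathbb E|X_n-\hat X_{n,0}|^2\ge\mathbb E|X_n-A^nx_0|^2\ge C^{-1}e^{2n\ell_1},$$
and Lemma 1 with $t=0$ gives the bound.

Conversely, follow a cycle attaining $g_{\max}$, send $X_n$, and propagate the last delivered state. A run of $k$ steps without delivery has probability at most $Ce^{-2kg_{\max}}$, independently of the noise. The error is therefore bounded when $\ell_1<g_{\max}$.

(b) Setting $f=0$ in (11) gives the value of $a^*(1)$. Let $\varepsilon<1$. If $g_{\max}=0$, then $\log a^*(\varepsilon)\ge h_{\max}>0$.

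Otherwise, mix the flow on an optimal cycle with a flow of full support, giving the latter a small weight $x$. Some state on the cycle has a second outgoing edge, by our standing assumption. That edge alone contributes at least $C^{-1}x\log(1/x)$ to $h$. Also $g_{\max}-g\le Cx$ and $f\ge C^{-1}$. For small $x$, it follows that
$$(g_{\max}-g)(g_{\max}-h)<hf,$$
so the root in (11) exceeds $g_{\max}$.

Finally, let $g_{\max}>0$ and $\varepsilon<\varepsilon'$. The value $h_{\max}$ is attained by a flow of full support (Parry, 1964), for which $hf>0$ at $\varepsilon$. Together with the previous paragraph, this gives $a^*(\varepsilon)>a^*(1)$. Now take a flow that is optimal for $\varepsilon'$. If $hg=0$, its value in (11) is at most $\log a^*(1)$. If $hg>0$, lowering $\varepsilon'$ to $\varepsilon$ strictly increases $f$, and hence that value. In both cases $a^*(\varepsilon)>a^*(\varepsilon')$. ∎

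## 4. Applications

### 4.1 Energy harvesting channel

In the battery example of Ward and Martins, the states are $0,\dots,4$. Silence moves $q$ to $\min\{q+1,4\}$. An attempt is allowed when $q\ge2$, moves $q$ to $q-2$, and is dropped with probability $p$.

Let $z=p^{-1/2}$. The simple cycles are the loop at $4$ and three cycles of length three, each with one attempt. Hence $e^{g_{\max}}=z^{1/3}$, and $\rho$ is the largest root of
$$x^4-x^3-3zx+2z=0.$$
Setting $z=1$ gives $e^{h_{\max}}$.

*Numerical example.* For their value $p=0.3$, the critical gains are as follows.

| Class of schemes | Critical gain |
|---|---|
| Symmetric, any $\varepsilon$ | 1.222 |
| Unrestricted, no acknowledgments | 1.654 |
| Unrestricted, perfect acknowledgments | 1.949 |

At $a=1.5$ and $\varepsilon=0$, every symmetric policy has cost at least of order $1.5^N$, while the cube-root threshold scheme has cost $O(N)$.

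### 4.2 Memoryless channel

With one state and drop probability $p$, a flow is an attempt frequency $x$. Then $h$ is the binary entropy of $x$, and
$$g=\frac x2\log\frac1p,\qquad f=\frac x2\log\frac1{p+\varepsilon(1-p)}.$$
We obtain $a^*(0)=1+p^{-1/2}$ and $a^*(1)=\max\{2,p^{-1/2}\}$. For a scalar plant without acknowledgments, combining packets with signalling therefore gives no larger critical gain than the better of the two alone.

*Numerical example.* For $p=1/4$, formula (11) gives $a^*(0)=3$, $a^*(1/2)\approx2.41$ and $a^*(1)=2$. The symmetric limit is $2$ for every $\varepsilon$.

**Remark 2.** Theorem 1 in the arXiv version of Soleymani et al. (2025) asserts the global optimality of a symmetric policy, paired with an estimator that ignores failed attempts, on a memoryless channel that distinguishes loss from silence. That assertion cannot hold as stated.

Take $p=1/4$, $a=5/2$, perfect acknowledgments and a constant price per transmission. The argument of Theorem 3(a) shows that their estimator has exponentially growing error. The sensor's steady-state Kalman estimate in their model is a scalar Gauss–Markov process with gain $a$, so Theorem 2 applies to it. The resulting cost is $O(N)$, even with their one-step delay and transmission price.

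## 5. Conclusion

We found the critical gain and the optimal error exponent for remote estimation over deterministic, strongly connected use-dependent channels with observable attempts, in any dimension and for any probability of acknowledgment loss. For scalar plants with perfect acknowledgments, we also showed that bounded error is impossible at the critical gain, and gave a threshold policy that is optimal up to a constant factor at all other gains.

The behavior exactly at the critical gain remains open in the other cases. Our results do not cover random channel transitions, errors in detecting attempts, or lossy feedback that includes explicit negative acknowledgments.

## Appendix A. Walks and Log-Concave Densities

The first lemma is the standard method of types for Markov chains.

**Lemma 5.** *(a) The sum of $e^{-nh(\nu)}$ over all walks of length $n$ from $q_1$, where $\nu$ is the type of the walk, is at most $(n+1)^{2|\mathbb Q|}$.*

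*(b) Let $\mu$ be a flow of full support, and fix $\eta>0$ and a neighborhood of $\mu$. For arbitrarily large $T$, at least $e^{T(h(\mu)-\eta)}$ closed walks at $q_1$ of length $T$ have types in that neighborhood.*

*Proof.* (a) The random walk that leaves $q$ along $y$ with probability $\nu(y)/\nu(q)$ gives probability $e^{-nh(\nu)}$ to each walk of type $\nu$. Each type thus contributes at most one, and there are at most $(n+1)^{2|\mathbb Q|}$ types.

(b) The random walk built in the same way from $\mu$ is irreducible, with stationary edge law $\mu$. For infinitely many $T$, it returns to $q_1$ after $T$ steps with probability at least $\mu(q_1)/2$. Its type converges to $\mu$ in probability. Each walk whose type is close enough to $\mu$ has probability at most $e^{-T(h(\mu)-\eta/2)}$. For large such $T$, the number of suitable closed walks is therefore at least $\frac14\mu(q_1)e^{T(h(\mu)-\eta/2)}$. ∎

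Write $\Phi(X)$ for the value of $\Phi$ at the law of $X$. A change of variables gives $\Phi(aX+b)=a^2\Phi(X)$.

**Lemma 6.** *There is a universal $C$ such that, if the real random variable $X$ is constant or has a log-concave density, and $W\sim\mathcal N(0,\sigma^2)$ is independent of $X$, then*
$$C^{-1}\operatorname{Var}X\le\Phi(X)\le C\operatorname{Var}X,$$
$$\Phi(X+W)\le\Phi(X)+C\big(\sigma^{1/6}\Phi(X)^{11/12}+\sigma^2\big).$$

*Proof.* The constant case is immediate. By scaling, assume that $X$ has mean zero and variance one. Every such log-concave density satisfies $\varphi(x)\le Ce^{-|x|/C}$ with a universal $C$ (Kim and Samworth, 2016). This bounds $\int\varphi^{1/3}$ above, and also gives $1=\int\varphi\le C\int\varphi^{1/3}$. The first claim follows, and it implies the second when $\sigma\ge1$.

Let $\sigma<1$. The density $\psi$ of $X+W$ is log-concave with variance in $[1,2]$, so it has an envelope of the same form. Since $\varphi$ is unimodal,
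$$\int|\varphi(x-w)-\varphi(x)|\,dx\le2|w|\sup\varphi .$$
Thus $u=|\psi-\varphi|$ satisfies $\int u\le C\sigma$. Subadditivity of the cube root and Hölder's inequality give
$$\int\psi^{1/3}-\int\varphi^{1/3}\le\int u^{1/3}\le\Big(\int u\Big)^{1/6}\Big(\int u^{1/5}\Big)^{5/6}\le C\sigma^{1/6}.$$
Cubing yields $\Phi(X+W)\le\Phi(X)+C\sigma^{1/6}$. This proves the claim, because $\Phi(X)\ge C^{-1}$. ∎
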